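# Sharp resampling widths for the local bootstrap with a compactly supported kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The local bootstrap of order $p$ continues a pseudo-series with the successor of an observed $p$-tuple lying within distance $b$ of its last $p$ values. We find the exact range of widths $b\asymp T^{-\delta}$, where $T$ is the sample size, for which it is consistent for bounded linear statistics. The series considered are stationary on a compact interval, with conditional densities that are bounded away from zero and infinity and forget the past exponentially fast. The data are wrapped on a circle, and the kernel is supported on a cube, where it is bounded away from zero and infinity. The method is consistent for all such Markov processes of order $p$ with Hölder transitions if and only if $0<\delta<2/p$. It is consistent for all such series, Markov or not, if and only if $1/p<\delta<2/p$. In the latter range most neighborhoods contain a single observation. For Markov processes of order $p$ with Lipschitz transitions, a suitable width gives error $O_P(T^{-\min\{1/2,(p+2)/(3p+2)\}+\varepsilon})$ for the variance and in Mallows distance. This is faster than $T^{-1/3}$ for every $p$.

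*MSC:* primary 62G09; 62M05; secondary 60J10

*Keywords:* Curse of dimensionality; Markov dependence; Model misspecification; Resampling; Undersmoothing

## 1. Introduction

This paper identifies the resampling widths for which the local bootstrap of Paparoditis and Politis (2002) is valid. The method was designed for stationary series satisfying

$$P(X_t\in A\mid X_s,\ s<t)=P(X_t\in A\mid X_{t-1},\dots,X_{t-p}).$$

Given the last $p$ pseudo-observations, it selects an observed $p$-tuple within distance $b$ of them and appends the value that followed it. Paparoditis and Politis treat widths $b\asymp T^{-\delta}$ with $\delta<1/(2p)$, and argue through uniform consistency of the implied transition distribution. They also observe that, for fixed $T$, the method returns the original series as $b\to0$. This leaves open how small $b$ may be.

The question bears on the two main objections to Markov resampling. The first is that the Markov assumption may be false. The second is that estimating a transition law from neighborhoods requires $Tb^p\to\infty$, which forces wide neighborhoods when $p$ is large. Both objections can be met by letting $Tb^p$ tend to *zero*.

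To see why, note that only a fraction of order $Tb^p$ of the observed tuples then have a neighbor. The pseudo-series copies the data for about $\ell=1/(Tb^p)$ steps, reaches such a tuple, and may switch to the neighbor. It is thus made of blocks of random length, which suggests validity without a Markov assumption when $1\ll\ell\ll T$. If the process is Markov, the blocks are also joined almost without error, because their ends agree to within order $b$.

We prove this for compactly supported kernels and circularly wrapped data, under the conditions of Section 2. For bounded linear statistics the bootstrap error is at most of order

$$\frac{\omega}{\ell}+\Big(\frac{\ell}{T}\Big)^{1/2},\qquad \ell=\Big\lceil\frac1{Tb^p}\Big\rceil ,$$

up to a factor $T^\varepsilon$. Here $\omega$ is always bounded, and it is $O(b)$ for a Markov process of order $p$ with Lipschitz transitions. Matching inconsistency results show that $\delta=1/p$ and $\delta=2/p$ are the exact thresholds.

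The main difficulty is that the blocks are not drawn independently. The pseudo-series is a nonreversible random walk on a sparse graph built from dependent data, and it is run for as many steps as there are observations. Its stationary law is not explicit, and its transition probabilities need not approximate those of the process.

Other bootstrap methods for general Markov processes include those of Rajarshi (1990), Horowitz (2003) and Bertail and Clémençon (2006). In the absence of an atom, all three rely on an estimated transition density. The last two obtain higher-order refinements, which are not studied here. Lall and Sharma (1996) proposed a nearest neighbor scheme. Paparoditis and Politis (2001a) dispense with the Markov assumption for kernel estimators, whose limit laws depend on a finite-dimensional marginal; see also Levina and Bickel (2006). The variance of a linear statistic, by contrast, involves all lags.

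The closest earlier idea is the matched-block bootstrap of Carlstein et al. (1998), who showed that matching block ends reduces bias with little effect on variance. Their method has a prescribed block length. In ours the blocks arise from the width alone. The question of validity outside the intended model was studied for the autoregressive sieve by Kreiss et al. (2011).

Section 2 gives the assumptions and the algorithm. Section 3 states a relaxation bound for the bootstrap chain. Section 4 contains the main results, and Section 5 their consequences for the choice of width. Section 6 concludes, and the proofs are collected in Appendix A.

## 2. The local bootstrap

### 2.1. Basic notation and assumptions

Let $\{X_t,\ t\in\mathbb Z\}$ be strictly stationary with values in $[0,1]$. Write $f(x\mid u)$ for the conditional density of $X_t$ given the past $(X_{t-1},X_{t-2},\dots)=u\in[0,1]^{\mathbb N}$.

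**(A1)** There are $c_0>0$, $C_0<\infty$ and $\rho_0<1$ such that $c_0\le f\le 1/c_0$, and $|f(x\mid u)-f(x\mid v)|\le C_0\rho_0^k$ whenever $u$ and $v$ share their first $k$ coordinates.

This covers every Markov process of finite order whose transition density is bounded away from zero and infinity. It also covers processes of infinite order. Neither smoothness nor any relation to the resampling order $p$ is required. The next assumption is used only where stated.

**(A2)** The density $f(x\mid u)$ depends on $u$ only through $u_1,\dots,u_p$, and for some $\gamma\in(0,1]$,
$$\int|f(x\mid u)-f(x\mid v)|\,dx\le C_0\max_{r\le p}|u_r-v_r|^\gamma .$$

The resampling kernel $W$ and width $b$ satisfy the following conditions.

**(B1)** $W$ is measurable, vanishes outside $[-1,1]^p$, and is bounded away from zero and infinity on that cube.

**(B2)** $b\asymp T^{-\delta}$ for some $\delta>0$.

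The uniform and truncated Gaussian kernels satisfy (B1). Such kernels correspond to the neighborhood scheme that motivates Paparoditis and Politis (2002), although their theorems concern kernels that are positive everywhere.

Distances between vectors are taken in the maximum norm. Put $\ell=\lceil 1/(Tb^p)\rceil$ and

$$\omega=b+\sup\Big\{\int|f(x\mid u)-f(x\mid v)|\,dx:\ \max_{r\le p}|u_r-v_r|\le2b\Big\}.$$

Thus $\omega=O(1)$ always, and $\omega=O(b^\gamma)$ under (A2).

### 2.2. The resampling scheme

Indices of the sample $X_1,\dots,X_T$ are read modulo $T$, as in Politis and Romano (1992). The *context* of index $i$ is $Y_i=(X_{i-1},\dots,X_{i-p})$. The pseudo-series is $X_t^*=X_{I_t}$, and we write $Y_t^*=(X^*_{t-1},\dots,X^*_{t-p})$.

1. Choose a starting index $i_0$ in any way, and put $I_t=i_0+t$ for $t\le0$.
2. For $t\ge1$, draw $I_t$ according to
$$P^*(I_t=i\mid I_s,\ s<t)=\frac{W((Y_t^*-Y_i)/b)}{\sum_{j=1}^TW((Y_t^*-Y_j)/b)}.\tag{1}$$

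A star on $P$, $E$ or $\operatorname{Var}$ denotes conditioning on the data.

## 3. Properties of the local bootstrap

### 3.1. Case of fixed $T$

Call $i$ a *candidate* at time $t$ if $|Y_t^*-Y_i|\le b$. The index $I_{t-1}+1$ is always a candidate. Indeed, the first coordinate of its context equals that of $Y^*_t$, and the others were matched at the preceding step. Hence (1) is well defined.

The chain *follows the data* at time $t$ if $I_t=I_{t-1}+1$, and *jumps* otherwise. An index is a *junction* if its context is within $2b$ of the context of another index. Whenever there are several candidates, all of them are junctions.

Fix $m\ge1$ and let $q=p+m$. Given the data, $Z_t=(I_t,\dots,I_{t-q+1})$ is a Markov chain. Write $[i]=(i,\dots,i-q+1)$. The state space $\mathcal Z$ consists of all states reachable from some $[i]$, and $Q$ denotes the transition matrix.

### 3.2. Case of increasing $T$

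Write $\operatorname{osc}\varphi=\max\varphi-\min\varphi$. The following result takes the place of uniform consistency of the transition distribution.

**Theorem 3.1.** *Assume (A1), (B1) and (B2) with $\delta<2/p$, and let $\varepsilon>0$. With probability tending to one, every $\varphi:\mathcal Z\to\mathbb R$ satisfies*
$$\operatorname{osc}\varphi\le \ell T^{\varepsilon}\,\|\varphi-Q\varphi\|_\infty .$$

In particular, the stationary law is unique, and time averages forget every starting state after about $\ell T^\varepsilon$ steps.

## 4. Applications

### 4.1. Linear statistics

Let $g:[0,1]^m\to\mathbb R$ be bounded and measurable, and put

$$\hat\theta_T=\frac1{T-m+1}\sum_{t=m}^{T}g(X_{t-m+1},\dots,X_t),\qquad\theta=E\hat\theta_T .$$

Under (A1) the limit $\sigma^2=\lim T\operatorname{Var}\hat\theta_T$ exists. We consider only functions $g$ with $\sigma^2>0$. Let $\hat\theta_T^*$ be computed from $X_1^*,\dots,X_T^*$, and put $\sigma_T^{*2}=T\operatorname{Var}^*\hat\theta_T^*$.

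Denote by $\mathcal L_T$ the law of $\sqrt T(\hat\theta_T-\theta)$, and by $\mathcal L_T^*$ the conditional law of $\sqrt T(\hat\theta^*_T-E^*\hat\theta_T^*)$. The Mallows distance $d_1$ between two laws is the largest difference between their integrals of a 1-Lipschitz function.

**Theorem 4.1.** *Assume (A1), (B1) and (B2) with $\delta<2/p$. For every $\varepsilon>0$,*
$$|\sigma_T^{*2}-\sigma^2|+d_1(\mathcal L_T^*,\mathcal L_T)=O_P(T^\varepsilon r_T),\qquad r_T=\frac\omega\ell+\Big(\frac\ell T\Big)^{1/2}.$$

**Remark 4.1.** Continuity of $g$ is not needed. The theorem therefore covers the lag reversibility statistics of Paparoditis and Politis (2002), for which $g$ is the indicator of $\{X_t>X_{t-r}\}$, whenever $\sigma^2>0$.

### 4.2. The range of validity

Call the bootstrap *consistent* if the Kolmogorov distance between $\mathcal L_T^*$ and $\mathcal L_T$ tends to zero in probability.

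**Theorem 4.2.** *Assume (B1) and (B2).*

1. *The bootstrap is consistent for every process satisfying (A1) and (A2), and every $g$ as above, if and only if $0<\delta<2/p$.*
2. *It is consistent for every process satisfying (A1), and every $g$ as above, if and only if $1/p<\delta<2/p$.*

*If $\delta\ge2/p$, it is inconsistent for every process satisfying (A1) and every such $g$.*

## 5. Some remarks on choosing the resampling width

For $\delta\ge1/p$ and under (A2), the two terms of $r_T$ are at most of orders $T^{1-(p+\gamma)\delta}$ and $T^{p\delta/2-1}$. Balancing them gives the first part of the next corollary. The second part follows in the same way from $\omega=O(1)$.

**Corollary 5.1.** *Assume (A1), (B1) and (B2), and let $\varepsilon>0$. Under (A2), the choice $\delta=\max\{1/p,\ 4/(3p+2\gamma)\}$ makes the error in Theorem 4.1*
$$O_P\big(T^{-\min\{1/2,\ (p+2\gamma)/(3p+2\gamma)\}+\varepsilon}\big).$$
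*Without (A2), the choice $\delta=4/(3p)$ makes it $O_P(T^{-1/3+\varepsilon})$.*

For Lipschitz transitions the exponents are as follows.

| Order $p$ | 1 | 2 | 3 | 9 |
|---|---|---|---|---|
| Width exponent $\delta$ | 1 | 1/2 | 4/11 | 4/29 |
| Error exponent | 1/2 | 1/2 | 5/11 | 11/29 |

The block bootstrap of Künsch (1989) and the stationary bootstrap of Politis and Romano (1994) generally estimate the variance at rate $T^{-1/3}$ at best; see Lahiri (1999) and Nordman (2009). Under (A2) the local bootstrap is faster for every $p$. If $p>2\gamma$, the width that achieves this remains consistent when (A2) fails.

We do not claim optimality among all methods. Tapered blocks, for example, attain $T^{-2/5}$ (Paparoditis and Politis, 2001b).

The width selection rule of Paparoditis and Politis (2002) aims at the transition distribution and has order $T^{-1/(p+4)}$. By Theorem 4.2, the Markov assumption cannot be dropped for widths of that order.

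## 6. Conclusions

In the setting considered, the local bootstrap does not have to estimate the transition law. What matters is that the total number of close pairs, of order $T^2b^p$, grows. If the number of neighbors per observation also tends to zero, correct specification of the Markov order is no longer needed for consistency.

The results are limited to compact state spaces, kernels satisfying (B1), polynomial widths and convergence in probability. The thresholds in Theorem 4.2 are exact, whereas the rates are upper bounds.

## Appendix A. Proofs

Several standard devices are used. These are martingale approximation (Gordin, 1969), the variance bound of Efron and Stein (1981), and Lindeberg's method with Gaussian smoothing (Bolthausen, 1982). Averaging over the graph together with several walkers is familiar from random walks on sparse digraphs (Bordenave et al., 2018).

Until the proof of Theorem 4.2, $\delta<2/p$. Throughout, $T$ is large, and
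$$\lambda=Tb^p,\qquad L=\log T,\qquad K=\lceil L^2\rceil .$$
Fix $\varepsilon>0$, sufficiently small in terms of $p$ and $\delta$. Positive constants $c,C$ do not depend on $T$. We write $x\preceq y$ if $x\le T^{\kappa\varepsilon}y$ for large $T$, with $\kappa$ depending only on $p$. *Negligible* means $O(T^{-10})$.

Unstarred probabilities refer to the data and the resampling together. Positions in the sample are called *sites*, so $Y_i$ occupies the sites $i-p,\dots,i-1$. The values on a set $V$ of sites are denoted by $X_V$. Finally,
$$U_i=(X_{i-1},\dots,X_{i-K},0,0,\dots).$$

### A.1. Properties of the data

**Lemma A.1.** *There is $\rho<1$ such that the following hold.*

(a) *The processes started from any two pasts can be coupled to agree from step $k$ on, with probability at least $1-C\rho^k$. If the pasts share $k\ge0$ initial coordinates, the joint densities of any number of future values have ratio $\exp\{O(\rho^k)\}$.*

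(b) *Given any collection of other sample values, $k$ sample values have joint density between $c^k$ and $C^k$.*

(c) *For $K<i\le T-K$, the density of $X_i$ given the sample outside $[i,i+K]$ differs negligibly from $f(\cdot\mid U_i)$.*

**Proof.** Couple maximally at each step, as in Bressaud et al. (1999). After $j$ successive agreements, the next step fails with probability at most $\min(1-c_0,C_0\rho_0^j)$. Each run of agreements therefore lasts forever with probability at least $c$, and ends at length $j$ with probability at most $C_0\rho_0^j$. So the time of the last disagreement has an exponential tail. Multiplying one-step density ratios gives the second part of (a).

That part and Bayes' formula give (b) for one value conditioned on all the others. Averaging and the chain rule give the general case.

For (c), condition on the entire past. Couple two continuations, with different values of $X_i$, to agree on the last $\lfloor K/2\rfloor$ sites of $[i,i+K]$. By (a), the density of the later values depends on $X_i$ only through a factor $1+O(\rho^{K/2})$. Now apply Bayes' formula and (A1). $\square$

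We use two binomial bounds. Let $S$ count how many of $N$ events occur. If each event has conditional probability at most $\eta$, respectively at least $\eta$, given the preceding ones, then

$$P(S\ge k)\le(eN\eta/k)^k,\qquad\text{respectively}\qquad P(S\le N\eta/2)\le e^{-N\eta/8}.\tag{A.1}$$

Before applying these to contexts, we split the contexts into boundedly many classes with disjoint sites.

For $w\in[0,1]^{m-1}$ and a past $u$, run the process from $u$ and append its values to $w$. Let $g_k$ be $g$ evaluated at the last $m$ entries after $k$ steps. Define

$$h(w,u)=\sum_{k\ge1}E(g_k-\theta),\qquad \xi(w,u,x)=g(w,x)-\theta+h(wx,xu)-h(w,u),$$

where $wx$ and $xu$ are the window and the past updated by $x$. By Lemma A.1(a), $h$ is bounded. Also $\int\xi(w,u,x)f(x\mid u)\,dx=0$. Put
$$\psi(w,u)=\int\xi(w,u,x)^2f(x\mid u)\,dx.$$
Along the stationary process, partial sums of $g-\theta$ differ by $O(1)$ from the martingale $\sum\xi$. Hence $E\psi=\sigma^2$.

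If $u$ and $v$ share $K$ initial coordinates, replacing $u$ by $v$ changes $h$ and $\psi$ negligibly. If their first $p$ coordinates are within $2b$, the $k$th terms of $h$ differ by at most $C\min(k\omega,\rho^k)$. Since $\omega\ge b$, in this case

$$|h(w,u)-h(w,v)|+|\psi(w,u)-\psi(w,v)|\le CK\omega .\tag{A.2}$$

**Lemma A.2.** *There is an event $G$ of probability $1-O(T^{-20})$ on which the following hold for all intervals $J$ of the circle.*

(G1) *For every $R\subset\{1,\dots,p\}$ and every $y$, at most $K(1+|J|b^{|R|})$ indices in $J$ have contexts within $2b$ of $y$ in the coordinates $R$.*

(G2) *$J$ contains at most $K(1+|J|/\ell)$ junctions, and at most $C$ if $|J|\le\ell T^{-\varepsilon}$. If $|J|\le2K^2\ell$, at most $C$ indices of $J$ have a context within $b$ of that of another index of $J$.*

(G3) *If $\delta\ge1/p$ and $|J|\ge K^2\ell$, some index of $J$ has a context within $b$ of another context.*

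(G4) $\big|\sum_{i\in J}\{g(X_{i-m+1},\dots,X_i)-\theta\}\big|\le K|J|^{1/2}$.

(G5) *If $\delta<1/p$, every cube of side $b/2$ in $[0,1]^p$ contains at least $c\lambda$ contexts.*

**Proof.** Properties (G1) and (G5) follow from (A.1), Lemma A.1(b) and a union bound over a grid. Property (G4) follows from Azuma's inequality.

The first two claims of (G2) are trivial if $\delta<1/p$. Otherwise, cut the circle just after $J$ and set aside the $p$ contexts that use sites across the cut. Call a remaining index a *repeat* if its context is within $4b$ of an earlier remaining one. Given the sites preceding its context, an index is a repeat with probability at most $CTb^p\le C/\ell$. This holds for overlapping contexts too, because each of the $p$ conditions constrains a new site.

A remaining junction in $J$ that is not a repeat has a partner which is either a later repeat in $J$ or was set aside. Two such junctions cannot share a partner. Therefore

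$$\#\{\text{junctions in }J\}\le2\,\#\{\text{repeats in }J\}+2p,\tag{A.3}$$

and (A.1) applies. For the last claim of (G2), count only repeats of indices of $J$, and use $|J|^2b^p\le T^{-c}$.

For (G3), take $|J|=K^2\ell$ and condition on the sites outside $J$. If the contexts there obey (G1), their $b$-neighborhoods cover a volume at least $c/(K\ell)$ of $[0,1]^p$. The $cK^2\ell$ disjoint contexts inside $J$ all miss this set with probability at most $e^{-cK}$. $\square$

If $\delta\ge1/p$, then on $G$ every candidate has probability at least $1/D$, where $D=CK$.

**Lemma A.3.** *On $G$, from any state and outside a set of negligible $P^*$-probability, the first $2\ell T^{2\varepsilon}$ steps have the following properties. The number of jumps is $\preceq1$. The number of times $t$ at which $I_t+1$ is a junction is $\preceq1$. Sums of $g(X^*_{t-m+1},\dots,X_t^*)-\theta$ over time intervals are $\preceq\sqrt\ell$ in absolute value.*

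**Proof.** This is trivial if $\ell\le T^{2\varepsilon}$. Otherwise, by (G2), the chain follows the data for $\lfloor\ell T^{-\varepsilon}\rfloor$ steps from any state with probability at least $D^{-C}$. Any $KD^C$ successive stretches between jumps thus include one of this length, except with probability $e^{-cK}$. This bounds the number of jumps. Apply (G2) and (G4) to each stretch, noting that a jump affects at most $m$ summands. $\square$

The following *deletion principle* is immediate from (1). Let $V$ be an interval of sites, and let the interval $B$ contain $V$ and the next $q$ sites. For a path with $I_0,\dots,I_n\notin B$, define its *reduced weight* by deleting the indices of $B$ from the denominators in (1). This weight does not depend on $X_V$ and is at least the probability of the path. The reduced weights of all such paths from a given start sum to at most one.

### A.2. Short bootstrap paths

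Let $M$ be an integer with $K^3\le M\le 2T^{2\varepsilon}$, and put $n=M\ell$. Run one or two conditionally independent chains, called *walkers*, for $n$ steps. At each time the first walker moves first. The starting indices are uniform, independent of the data, and either equal or mutually independent.

The *track* of a walker at time $t$ is $a_t=I_t-t\pmod T$. It changes exactly at jumps. Two tracks are *near* if their circular distance is at most $10n$. A jump to a track that is not near any previously used track is an *opening*. A jump at time $t$ to track $a$ is *bad* in either of two cases:

(i) $a$ has not been used, but is near a used track;

(ii) $a$ has been used, but not by this walker at times $t-p,\dots,t-1$, and there are two walkers, on different tracks at each of these times.

With independent starts, near starting tracks also count as a bad jump.

The history up to time $t$ is *clean* if it has no bad jump, uses at most $M^2$ tracks, and satisfies, for all $R$ and $y$,

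$$\#\{\text{vectors }Y_s^*,\ 1\le s\le t,\text{ within }b\text{ of }y\text{ in the coordinates }R\}\le M^3(1+nb^{|R|}).\tag{A.4}$$

Vectors are counted with multiplicity, over both walkers.

A site has been *read* by time $t$ if it enters some $Y_s^*$ or $Y_{I_s}$ with $1\le s\le t$. Read sites have the form $\alpha+s$, with $\alpha$ a used track and $-p<s<t$. On a clean history, distinct used tracks are not near. Hence the sites $\alpha+s$ with $t\le s\le n+2K$ are unread.

**Lemma A.4.** *Let $V$ be a set of at most $M$ sites unread at time $t$. Let $\Gamma$ be the law of $X_V$ given $X_{V^c}$. Let $\eta$ be the $\Gamma$-probability that some $Y^*_s$, $1\le s\le t$, is within $b$ of a context meeting $V$. On a clean history $\eta=o(1)$ uniformly. Moreover, the law of $X_V$ given $X_{V^c}$ and the index paths up to $t$ is at most $2\Gamma$, and is within $2\eta$ of $\Gamma$ in total variation.*

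**Proof.** At most $pM$ contexts meet $V$. By (A.4), a context with $k\ge1$ sites in $V$ contributes at most $CM^3(1+nb^{p-k})b^k$ to $\eta$. Since $\ell b^p\le b^p+1/T$, we get $\eta\le CM^5(b+1/T)=o(1)$.

The probability of the index paths depends on $X_V$ only through the denominators in (1). These take their minimal values off the event defining $\eta$. So the conditional law is $\Gamma$ reweighted by a function with values in $[0,1]$, equal to one on a set of probability $1-\eta$. $\square$

**Lemma A.5.** *The history up to time $n$ fails to be clean with probability at most $M^{4p+5}\ell/T$.*

**Proof.** Independent starts are near with probability $O(n/T)$. On $G$, condition (A.4) follows from (G1) and the bound on the number of tracks, because $|Y_s^*-Y_{a_s+s}|\le b$.

If $\delta<1/p$, there are at most $2M+2$ tracks. Otherwise apply Lemma A.4 to the context of each possible target. After a clean history, the next step contains an opening with probability at most $CTb^p\le C/\ell$. By (A.1), the probability of exceeding $M^2$ tracks in this way is negligible.

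It remains to consider a first bad jump, at time $t$ and onto track $a$, following a clean history. Fix the index paths up to time $t-p$, or just the starts if $t\le p$. Enumerate their continuations up to the bad jump. There are at most $CM^{4p+2}nT^k$ continuations with $k$ openings, and $k\le2p$.

On $G$, such a continuation has $P^*$-probability at most $\{C/\max(1,\lambda)\}^{k+1}$. It is possible only if each opening, and the final jump, satisfies $p$ constraints. For a move onto track $\alpha$ at time $t'$ these are

$$|X_{\alpha+s}-X_{a_s+s}|\le b,\qquad t'-p\le s<t',$$

where $a_s$ is the track of the moving walker. We claim that the $p(k+1)$ constraints have conditional probability at most $Cb^{p(k+1)}$.

For each $s$, regard the constraints with this value of $s$ as edges between sites. The edges of the openings form stars centered at the walkers' positions at time $s$. In case (i), the final jump adds a leaf. In case (ii), the two centers are distinct and the moving walker did not open $a$ after time $s$. The added edge then either creates a leaf or joins the two stars. So the graph is a forest.

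Call a site of this forest *old* if it was read by time $t-p$ or occurs in a constraint with smaller $s$. For $s<t-p$, only the centers can be old. For $s\ge t-p$, a site can be old only in case (i), and in one of two ways:

- The site $a+s$ can be old only if $-2n\le a-\alpha<0$ for some used track $\alpha$.
- A site $\alpha+s$ on a used track can be old only if $0<a-\alpha\le p$.

At most one used track lies within $2n$ of $a$. So at most one site is old for each $s\ge t-p$.

Root every tree at its old site, if it has one, and arbitrarily otherwise. The non-root sites, over all $s$, are $p(k+1)$ distinct unread sites. Order them by $s$ and then by distance from the root. Each is confined to an interval of length $2b$ determined by its parent. Lemmas A.4 and A.1(b) now give the claim.

Finally, $b^p/\max(1,\lambda)\le C/(\ell T)$. Summing over continuations gives at most $CM^{4p+3}/T$. Sum over $t\le n$. $\square$

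For one walker, let $\mathcal G_t$ be generated by the index path up to $t$ and the values $X_{\alpha+s}$, where $\alpha$ is used by time $t$ and $-K<s<t$. Let $\mathcal C_t\in\mathcal G_t$ be the event that the history is clean and that $I_1,\dots,I_t$ are at circular distance more than $2K$ from $0$.

**Lemma A.6.** (a) *For one walker, $-p\le s<t\le n$ and $0\le k\le p$,*
$$P\big(\text{clean at }t,\ |X^*_{t-r}-X^*_{s-r}|\le2b\text{ for }1\le r\le k\big)\le Cb^k .$$

*Now let $M=\lceil T^{2\varepsilon}\rceil$.*

(b) *Let $B_1,B_2,\dots$ be deterministic intervals with lengths between $n$ and $3n$, each site lying in at most four of them. Then*
$$\sum_kE\big[P^*(I_t\in B_k\text{ for some }0\le t\le n)^2\big]\preceq\ell/T .$$
*Consequently $P(\mathcal C_n^c)\preceq(\ell/T)^{1/2}$.*

(c) *Let $\eta_t$ be the total variation distance between the law of $X_t^*$ given $\mathcal G_t$ and $f(\cdot\mid U_{I_t})$. Then $E\eta_t1_{\mathcal C_t}\preceq b^p+1/T$.*

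**Proof.** For (a), apply Lemma A.4 at time $t-r$ to the site $I_{t-r}$, successively for $r=1,\dots,k$.

The sum in (b) is the expected number of intervals visited by both of two walkers with independent starts. On a clean history their sets of tracks are disjoint and not near, so this number is zero. By Lemma A.3 it is $\preceq1$ outside a negligible event. Apply Lemma A.5. The bound on $P(\mathcal C_n^c)$ follows by the Cauchy–Schwarz inequality.

For (c), apply Lemmas A.4 and A.1(c) with $V=[I_t,I_t+K]$. A context with $k$ sites in $V$ contributes at most $Cb^k$ to $\eta$ for each $s\le t$ such that its other $p-k$ coordinates match $Y_s^*$. If these coordinates lie to the right of $V$, they are unread and match with probability at most $Cb^{p-k}$. If they lie to the left, they are within $b$ of $X^*_{t-1},\dots,X^*_{t-p+k}$, and (a) gives the same bound. Hence $E\eta1_{\mathcal C_t}\le CKnb^p\preceq b^p+1/T$. $\square$

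### A.3. Proof of Theorem 3.1

**The case $\delta<1/p$.** Divide $[0,1]$ into equal intervals of length between $b/2$ and $b$. Their $p$-fold products are *cells*. Let $\mathsf A$ be the operator that averages a function of cells over the successors $(A_0,A_1,\dots,A_{p-1})$ of the cell $(A_1,\dots,A_p)$. It preserves averages, and $\mathsf A^p$ replaces a function by its average.

For a set $S$ of cells, let $\Psi(S)$ consist of the cells $A$ for which fewer than $c_1\lambda$ indices $i$ have $Y_i\in A$ and $Y_{i+1}$ in a cell outside $S$. Put
$$\Psi_0(S)=\{A\in\Psi(S):\ \mathsf A1_S(A)\le1-1/(3p)\}.$$
For small $c_1$, (A.1) shows that $k$ given cells all belong to $\Psi_0(S)$ with probability at most $e^{-ck\lambda}$. There are at most $T^{k+k\lambda/K+1}$ choices of these cells and of a set $S$ with $|S|<k\lambda/K$. So with probability tending to one,
$$|\Psi_0(S)|\le K|S|/\lambda\quad\text{for all }S.$$

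We have
$$1_{\Psi(S)}\le\{1-1/(3p)\}^{-1}\mathsf A1_S+1_{\Psi_0(S)},$$
and in particular $|\Psi(S)|\le C|S|$. Suppose $S$ contains at most half of the cells, and iterate this inequality $p$ times. The term coming from $1_S$ is at most $3/4$. The other terms therefore sum to at least $1/4$ on $\Psi^p(S)$, which gives $|\Psi^p(S)|\le CK|S|/\lambda$.

Since $\lambda$ grows as a power of $T$, it follows that $\Psi^{k_0}(S)$ is empty for a constant $k_0$. By (G1), every candidate has probability at least $c/(K\lambda)$. Thus, from any state, the vector of the last $p$ values lies in a cell outside $S$ after $k_0$ steps with probability at least $(c/K)^{k_0}$.

By (G5), two chains whose vectors lie in one cell can be coupled to choose the same index with probability at least $c/K$. Their vectors then lie in one cell again. After $q$ such steps their states coincide.

Let $0\le\varphi\le1$ have oscillation one, and put $\vartheta=(c/K)^q$. On the states belonging to any one cell, either $Q^q\varphi\ge\vartheta/2$ throughout or $Q^q(1-\varphi)\ge\vartheta/2$ throughout. One alternative holds for at least half of the cells. Taking $S$ to be the remaining cells gives $\operatorname{osc}Q^{k_0+q}\varphi\le1-K^{-C}$. Hence $2(k_0+q)\|\varphi-Q\varphi\|_\infty\ge K^{-C}$, as required.

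**The case $1/p\le\delta<2/p$.** Put $\Theta=\exp(L^{1/3})$. Divide the circle into $N_0$ *arcs* with lengths between $L^{2/5}\ell$ and $2L^{2/5}\ell$. Let $Q_j$ be the law of the path started at $[j]$.

*Step 1: the chain spreads from most starts.* Take two walkers with the same start. Call them *separated* once they have stayed on two different tracks for $p$ consecutive times.

On $G$, separation occurs within $K^2\ell+3q$ steps with probability at least $D^{-C}$, from any pair of states. Indeed, both walkers can follow the data for $q$ steps. If their states then coincide, (G3) brings them to a step with several candidates. There they can choose differently and follow the data again. If $M$ is a sufficiently large power of $K$, they are therefore separated by time $n=M\ell$, except with negligible probability.

After separation, a jump that is not bad is either an opening or a return to one of the walker's own last $p$ tracks. By induction, the walkers use disjoint sets of tracks from then on. On a clean history they thus end in different arcs. Lemma A.5 gives

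$$E\,\frac1T\sum_j\sum_{\text{arcs }A}Q_j(I_n\in A)^2\le L^C/N_0 .$$

Call a path *simple* if $Y_1^*,\dots,Y_n^*$ are pairwise more than $2b$ apart. By Lemmas A.5 and A.6(a), a path fails to be simple with probability at most $L^C\ell/T$. By Lemma A.6(b), with probability tending to one, every interval of length at most $2K^2\ell$ has $P^*$-probability at most $T^{-c}$ of being visited from the uniform start.

Markov's inequality now gives an event $G'$, of probability tending to one, with the following property. For each such interval $B$, all but $2T/\Theta$ starts $j$ satisfy

$$\sum_AQ_j(I_n\in A)^2\le\frac{\Theta^2}{N_0},\qquad Q_j(\text{not simple})\le\frac18,\qquad Q_j(\text{visit }B)\le\frac18 .\tag{A.5}$$

*Step 2: the chain spreads from every start.* Fix an index $i_1$. Put $V=[i_1+1,i_1+K^2\ell]$, and let $B$ be $V$ together with the next $q$ sites. Call $j$ *good* if there is a measure $\mu_j$ of mass $1/2$ on simple paths from $[j]$ avoiding $B$ such that:

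- $\mu_j$ is dominated by the reduced weights;
- $\mu_j(I_n\in A)\le4\Theta^2/N_0$ for every arc $A$.

Goodness depends only on $X_{V^c}$. Every $j$ satisfying (A.5) is good, because arcs of probability above $4\Theta^2/N_0$ have total probability at most $1/4$.

Condition on $X_{V^c}$. Assume, as is true on $G\cap G'$, that at most $2T/\Theta$ indices are not good and that the contexts of indices outside $B$ obey (G1). Fix the measures $\mu_j$. The following three statements hold with conditional probability $1-O(T^{-3})$.

(a) For every good $j$, paths of total $\mu_j$-mass at least $1/4$ have probability at least $c$ times their reduced weight.

(b) Some context inside $V$ is within $b$ of a context $Y_i$ with $i\notin B$ and $i+q$ good.

(c) At most $L^{3/4}$ contexts inside $V$ are within $b$ of a context $Y_i$ with $i\notin B$ and $i+q$ not good.

For (a), fix a path. Each context inside $V$ is within $b$ of one of its vectors with probability at most $Cnb^p$, and $|V|nb^p\le T^{-c}$. By (A.1), at most $C$ such contexts do so, except with probability $T^{-5}$. Only boundedly many other indices lie in $B$. Since the path is simple, each context matches at most one of its vectors. Restoring $B$ to the denominators thus loses only a constant factor. Now use Markov's inequality and a union bound over $j$.

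Statement (b) follows as (G3) did. In (c), the probability for each context is at most $C/(\ell\Theta)$. So (A.1) bounds the failure probability by $C(CK^2/\Theta)^{cL^{3/4}}$, which is negligible.

Take a union bound over $i_1$. From any state, the chain reaches some $[i_1]$ with probability at least $D^{-q}$. Let it follow the data to the first context in (b), choose $i$, and follow the data to $[i+q]$. By (c) and (G2), at most $L^{3/4}+C$ of these steps have more than one candidate.

Combining this with (a), we obtain the following with probability tending to one. For every $z\in\mathcal Z$ there are $s\le\ell L^C$ and a measure $\nu$ of mass $1/4$ on $\mathcal Z$ such that

$$Q^s(z,\cdot)\ge e^{-L^{4/5}}\nu,\qquad\nu(\text{current index in }A)\le4\Theta^2/N_0\quad\text{for all arcs }A.\tag{A.6}$$

*Step 3: large sets of arcs expand.* Call an arc *light* if it and the next two arcs contain at most $CL^{2/5}$ junctions. For large $C$, (A.1) and (A.3) show that an arc fails to be light with probability at most $\exp(-L^{2/5})$. So with probability tending to one, all but $N_0/\Theta^3$ arcs are light.

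For a set $\mathcal A$ of arcs, let $\mathcal N(\mathcal A)\supset\mathcal A$ be the set of arcs containing an index whose context is within $b$ of that of an index in $\mathcal A$. We claim that, with probability tending to one,

$$|\mathcal N(\mathcal A)|\ge\min(4|\mathcal A|,\ 3N_0/4)\quad\text{whenever }|\mathcal A|\ge N_0/\Theta^3 .\tag{A.7}$$

The expected number of pairs of contexts within $2b$ of each other is $O(T)$. We may therefore assume that there are at most $T\log L$ such pairs.

Fix $\mathcal A\subset\mathcal A'$ with $|\mathcal A|=k$ and $|\mathcal A'|<\min(4k,3N_0/4)$. Condition on the sites outside $\mathcal A$. At least $T/10$ indices outside $\mathcal A'$ have contexts determined by these sites. If these contexts obey the pair bound, the Cauchy–Schwarz inequality shows that their $b$-neighborhoods cover a volume at least $c/(\ell\log L)$.

There are $ckL^{2/5}\ell$ disjoint contexts inside $\mathcal A$. They all miss this set with probability at most $\exp(-ckL^{2/5}/\log L)$. For $k\ge N_0/\Theta^3$ there are at most $\exp(CkL^{1/3})$ choices of $(\mathcal A,\mathcal A')$. A union bound proves (A.7).

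*Conclusion.* Put $\eta=\|\varphi-Q\varphi\|_\infty$ and $\Delta=\max\varphi-\varphi$. Then $\Delta\ge0$ and $Q^s\Delta\le\Delta+s\eta$. Let $\mathcal A(x)$ be the set of arcs containing the current index of some state with $\Delta\le x$. Apply (A.6) at a maximizer of $\varphi$. Markov's inequality gives
$$|\mathcal A(x_0)|\ge N_0/(32\Theta^2),\qquad x_0=8e^{L^{4/5}}\ell L^C\eta .$$

From a state in a light arc, the chain can follow the data to any point of the second following arc and choose any candidate there. This has probability at least $D^{-CL^{2/5}}$. By (A.7), multiplying $x\ge x_0$ by $2D^{CL^{2/5}}$ therefore doubles $|\mathcal A(x)|$ or raises it to at least $3N_0/4$. After $O(L^{1/3})$ rounds,
$$|\mathcal A(\ell\eta e^{2L^{4/5}})|\ge3N_0/4 .$$

The same holds for $\varphi-\min\varphi$, so the two resulting sets share a light arc. Follow the data from that arc to a state $[i]$ in the second following arc. At $[i]$, the sum of $\max\varphi-\varphi$ and $\varphi-\min\varphi$ is at most $\ell\eta e^{3L^{4/5}}$. This sum is $\operatorname{osc}\varphi$. $\square$

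### A.4. Moments over short intervals

From now on $M=\lceil T^{2\varepsilon}\rceil$ and $n=M\ell$. Put $w_t=(X^*_{t-m+1},\dots,X^*_{t-1})$ and

$$H_t=h(w_t,U_{I_t}),\qquad\xi_t=\xi(w_t,U_{I_t},X_t^*),\qquad\psi_t=\psi(w_t,U_{I_t}),$$
$$e_t=H_{t+1}-h(w_{t+1},X_t^*U_{I_t}).$$

Then

$$g(w_t,X_t^*)-\theta=\xi_t+e_t+H_t-H_{t+1}.\tag{A.8}$$

If there is a jump at time $t+1$, then $|e_t|\le CK\omega$ by (A.2). Otherwise $e_t$ is negligible. Put $\varrho=b+\ell(\ell/T)^{1/2}$, so that $\varrho\le\ell r_T$.

**Lemma A.7.** *Let the start be uniform, and put $\Sigma_J=\sum_{t\in J}(\xi_t+e_t)$. Uniformly over time intervals $J\subset(2K,n)$,*
$$E\big|E^*\Sigma_J^2-|J|\sigma^2\big|\preceq\ell r_T,\qquad E|E^*\Sigma_J|\preceq(\ell r_T)^{1/2}.$$
*If $h\equiv0$, the same bounds hold with $\sum_{t\in J}E\psi_t$ in place of $|J|\sigma^2$ and $\varrho$ in place of $\ell r_T$.*

**Proof.** Write $\Xi=\sum_J\xi_t$ and $A=\sum_Je_t$. By Lemma A.3 and (A.8), outside a negligible event we have $|A|\preceq\omega$, and all partial sums of $\Xi$ are $\preceq\sqrt\ell$ in absolute value. All these sums are $O(T)$ without exception.

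*The martingale part.* Replace $\xi_t$ by $\xi_t1_{\mathcal C_t}$. By Lemma A.6(b), this changes $E\Xi^k$ by $\preceq\ell^{k/2}(\ell/T)^{1/2}$ for $k=1,2$. On $\mathcal C_t$,
$$|E(\xi_t\mid\mathcal G_t)|+|E(\xi_t^2\mid\mathcal G_t)-\psi_t|\le C\eta_t .$$
By Lemma A.6(c), the cross terms in the second moment total $\preceq\ell^2(b^p+1/T)\le C\varrho$. Hence

$$|E\Xi|\preceq\varrho^{1/2},\qquad\Big|E\Xi^2-\sum_{t\in J}E\psi_t\Big|\preceq\varrho .\tag{A.9}$$

*The conditional variances.* Let $U_t^*=(X^*_{t-1},\dots,X^*_{t-K},0,\dots)$. Let $\pi_t$ be the probability of a jump in $(t-K,t]$, so that $\sum_{t\le n}\pi_t\preceq1$. Without such a jump $U_t^*=U_{I_t}$, and in any case their first $p$ coordinates are within $b$. By (A.2), $E\psi_t$ is within $CK\omega\pi_t$ of $E\psi(w_t,U_t^*)$.

Couple $X^*_{t-2K},\dots,X^*_{t-1}$, step by step, with the true process started from the past $U^*_{t-2K}$. Up to negligible terms, the coupling fails with probability at most
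$$\sum_{s=t-2K}^{t-1}\{P(\mathcal C_s^c)+E\eta_s1_{\mathcal C_s}+\omega\pi_s\}.$$
By Lemma A.1(a), the last $K$ values of the true process have the stationary law up to a negligible error. Summing over $t$ gives

$$\Big|\sum_{t\in J}E\psi_t-|J|\sigma^2\Big|\preceq\omega+\varrho .\tag{A.10}$$

*The cross term.* We show that

$$|E\,\Xi A|\preceq\omega .\tag{A.11}$$

Let $A'$ be the part of $A$ due to jumps, set to zero if the number of jumps exceeds the bound of Lemma A.3. It suffices to bound $\sum_jE\Phi_j$, where
$$\Phi_j=E^*\Big[A'\sum_{t\in J}\xi_t1\{I_t=j\}\Big].$$
Each stretch between jumps visits $j$ at most once, so $|\Phi_j|\preceq\omega P^*(\text{visit }j)$. The indices within $4K$ of $0$ therefore contribute $\preceq\omega$.

For any other $j$, put $V=[j,j+K]$ and $B_j=[j-m,j+3K]$. Let $O_j$ be the event that $B_j$ contains no junction. On $O_j$, the walker can enter $B_j$ only by following the data, and must follow the data through it. All its other transitions, and all the terms of $A'$, involve only sites outside $V$. Thus on $O_j$,
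$$\Phi_j=\xi^{(j)}\Phi'_j,\qquad\xi^{(j)}=\xi\big((X_{j-m+1},\dots,X_{j-1}),U_j,X_j\big),$$
where $\Phi_j'$ is a function of $X_{V^c}$. Set $\Phi_j'=0$ if no value of $X_V$ realizes $O_j$.

On $O_j$, paths avoiding $B_j$ have exactly their reduced weights. By the deletion principle, the probability of visiting $B_j$ is then minimal over all values of $X_V$. So the bound $|\Phi'_j|\preceq\omega P^*(\text{visit }B_j)$ holds off $O_j$ as well.

By Lemma A.1(c), $E(\xi^{(j)}\mid X_{V^c})$ is negligible. Subtracting $\xi^{(j)}\Phi_j'$ from $\Phi_j$ therefore gives
$$\Big|\sum_jE\Phi_j\Big|\preceq\omega+\omega\,E\sum_j1_{O_j^c}\,1\{\text{the path visits }B_j\}.$$
The last sum is at most $CK$ times the number of junctions within $4K$ of the path. Its expectation is $\preceq1$ by (G2) and Lemma A.3. This proves (A.11).

*Concentration.* Truncate $x$ at a level $\preceq\sqrt\ell$ which $|\Sigma_J|$ exceeds only with negligible probability. Let $\chi(x)$ be the truncated value or its square, and put $\Phi=E^*\chi(\Sigma_J)$.

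Cut the sample into consecutive pieces of length $n$, the last possibly shorter. Let $\mathcal H_k$ be generated by the first $k$ pieces. Let $V_k$ be the $k$th piece together with the next $K$ sites, not going past $T$. Let $B_k$ extend $V_k$ by $2K$ further sites on the circle, and to length $n$ if necessary.

Let $\Phi^{(k)}$ be the sum of $\chi(\Sigma_J)$ over paths avoiding $B_k$, taken with reduced weights and the uniform start. It depends only on $X_{V_k^c}$. By the deletion principle,
$$|\Phi-\Phi^{(k)}|\le2\|\chi\|_\infty P^*(\text{visit }B_k).$$
By Lemma A.1(a), $E(\Phi^{(k)}\mid\mathcal H_k)-E(\Phi^{(k)}\mid\mathcal H_{k-1})$ is negligible. Orthogonality of martingale increments and Lemma A.6(b) now give
$$\operatorname{Var}\Phi\le2\sum_kE(\Phi-\Phi^{(k)})^2+O(T^{-10})\preceq\|\chi\|_\infty^2\,\ell/T .$$

Together with (A.9)–(A.11), this proves the first assertion. If $h\equiv0$, then $A=0$, and (A.9) with the variance bound proves the second. $\square$

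### A.5. Proof of Theorem 4.1

**Lemma A.8.** *Let $\zeta_1,\dots,\zeta_N$, $N\ge2$, be martingale differences for $(\mathcal F_t)$. Let $\varsigma>0$, and let $k\ge1$ be an integer with $k\varsigma^2\le\beta^2$. Suppose that $|\zeta_t|\le\beta$, and that any $k$ consecutive terms $E|\zeta_t|$ sum to at most $\beta$. Suppose also that*
$$E(\zeta_t^2\mid\mathcal F_{t-1})-\varsigma^2=y_{t-1}-E(y_t\mid\mathcal F_{t-1})$$
*for adapted variables with $|y_t|\le\beta^2$. Then the law of $\sum_t\zeta_t$ is within $C\beta^3(\log N)/(k\varsigma^2)$ in $d_1$ of the centered normal law with variance $N\varsigma^2$.*

**Proof.** Let $\phi$ be 1-Lipschitz. Let $\phi_t$ be its convolution with the centered normal law of variance $s_t^2=(N-t)\varsigma^2+\beta^2$. Then $\|\phi_t^{(j)}\|_\infty\le Cs_t^{1-j}$ for $1\le j\le4$. With $S_t=\zeta_1+\dots+\zeta_t$, Taylor's formula gives
$$E\phi_t(S_t)-E\phi_{t-1}(S_{t-1})=\tfrac12E[\phi_t''(S_{t-1})(y_{t-1}-y_t)]+O\big(s_t^{-2}(\beta^2E|\zeta_t|+\varsigma^3)\big).$$
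Sum by parts, using
$$|\phi''_{t+1}(S_t)-\phi_t''(S_{t-1})|\le C(s_t^{-2}|\zeta_t|+\varsigma^2s_{t+1}^{-3}).$$
The boundary terms and the initial smoothing cost $O(\beta)$. The total error is thus at most
$$C\beta+C\sum_t\big(\beta^2s_t^{-2}E|\zeta_t|+\varsigma^3s_t^{-2}+\beta^2\varsigma^2s_t^{-3}\big).$$
Grouping the first terms in blocks of $k$ bounds their sum by $C\beta+C\beta^3(\log N)/(k\varsigma^2)$. The others sum to $O(\beta\log N)$. $\square$

Work on the intersection of $G$ with the event of Theorem 3.1. Put $n_1=\lceil2\ell T^\varepsilon\rceil$ and $\bar Q=n_1^{-1}\sum_{s<n_1}Q^s$. Since $\|(I-Q)\bar Q\varphi\|_\infty\le\operatorname{osc}\varphi/n_1$, Theorem 3.1 gives

$$\operatorname{osc}\bar Q\varphi\le\tfrac12\operatorname{osc}\varphi .\tag{A.12}$$

Let $\pi$ be the unique stationary law. For every $\varphi$, the equation $\hat\varphi-Q\hat\varphi=\varphi-\pi(\varphi)$ has a solution with $\pi(\hat\varphi)=0$. By (A.12),

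$$\|\hat\varphi\|_\infty\le2\operatorname{osc}(\hat\varphi-\bar Q\hat\varphi)\le8\max_{N\le n_1}\Big\|\sum_{s<N}Q^s\varphi\Big\|_\infty .\tag{A.13}$$

*Normal approximation.* Take $\varphi(Z_t)=g(w_t,X_t^*)-\theta$. Lemma A.3 and (A.13) give $\|\hat\varphi\|_\infty\preceq\sqrt\ell$ and $n_1|\pi(\varphi)|\preceq\sqrt\ell$. Put
$$\zeta_t=\hat\varphi(Z_t)-Q\hat\varphi(Z_{t-1}),\qquad v(z)=E^*(\zeta_1^2\mid Z_0=z),\qquad\varsigma^2=\pi(v).$$
Partial sums of $\varphi(Z_t)-\pi(\varphi)$ differ by $\preceq\sqrt\ell$ from those of the martingale differences $\zeta_t$. Hence, by Lemma A.3 again,
$$\sum_{s<n_1}Q^sv(z)=E^*\Big[\Big(\sum_{t\le n_1}\zeta_t\Big)^2\,\Big|\,Z_0=z\Big]\preceq\ell .$$
It follows that $n_1\varsigma^2\preceq\ell$ and $\|\hat v\|_\infty\preceq\ell$.

Furthermore, $\zeta_t=0$ unless $I_{t-1}+1$ is a junction. So any $n_1$ consecutive terms $E^*|\zeta_t|$ sum to $\preceq\sqrt\ell$. If $\varsigma>0$, Lemma A.8 applies with $k=n_1$, $y_t=\hat v(Z_t)$ and $\beta\preceq\sqrt\ell$. Also $|E^*(\sum_{t\le T}\zeta_t)^2-T\varsigma^2|\le2\|\hat v\|_\infty$. For every starting rule we obtain

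$$|\sigma_T^{*2}-\varsigma^2|\preceq(\ell/T)^{1/2},\qquad d_1\big(\mathcal L_T^*,N(0,\varsigma^2)\big)\preceq(1+\varsigma^{-2})(\ell/T)^{1/2}.\tag{A.14}$$

For the original process, apply Lemma A.8 to the martingale $\sum\xi$, with $k=1$ and $\beta=O(1)$. Take for $y_t$ the sum of the conditional expectations of the future values of $\psi-\sigma^2$. This sum is bounded by Lemma A.1(a). Thus
$$d_1(\mathcal L_T,N(0,\sigma^2))=O(T^{-1/2}\log T).$$

*Identification of $\varsigma^2$.* Write $\xi_t+e_t=F(Z_{t+1})$. By (A.8), $F$ has long-run variance $\varsigma^2$ under $\pi$. Let $\mathsf V(N)$ be the stationary variance of a sum of $N$ successive values of $F$. Then
$$\mathsf V(N+1)-\mathsf V(N)=\varsigma^2-2\operatorname{Cov}_\pi(F,Q^{N+1}\hat F).$$

Let $\tau$ and $\tau'$ each be a sum of $K$ uniform variables on $\{0,\dots,n_1-1\}$, all independent of one another and of everything else. The average of $Q^\tau$ is $\bar Q^K$, which contracts oscillations by $2^{-K}$. So $n_1\varsigma^2$ differs negligibly from the average of $\mathsf V(\tau+n_1)-\mathsf V(\tau)$ over $\tau$.

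Likewise, from the uniform start, $Z_{2K+\tau'}$ has law $\pi$ up to an error $2^{-K}$. Let $J_0$, $J_1$ and $J_2$ be the time intervals of lengths $n_1$, $\tau$ and $\tau+n_1$ that follow time $2K+\tau'$. With a bar denoting the average over $\tau$ and $\tau'$, and up to negligible errors,

$$n_1\pi(F)=\overline{E^*\Sigma_{J_0}},\qquad n_1\varsigma^2=\overline{E^*\Sigma_{J_2}^2-E^*\Sigma_{J_1}^2}+O\big(n^2\pi(F)^2\big).\tag{A.15}$$

These intervals lie in $(2K,n)$, and their laws do not depend on the data. Lemma A.7 and Markov's inequality give $\varsigma^2-\sigma^2=O_P(T^{\kappa\varepsilon}r_T)$.

The variance assertion now follows from (A.14), and so does the assertion on $d_1$ when $\varsigma^2\ge\sigma^2/2$. When $\varsigma^2<\sigma^2/2$, both $\mathcal L_T^*$ and $\mathcal L_T$ are centered with bounded variances. Their distance is then at most $C\le C'|\varsigma^2-\sigma^2|$. Since $\varepsilon$ was arbitrarily small, the theorem follows. $\square$

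### A.6. Proof of Theorem 4.2

In both stated ranges, $r_T=O(T^{-c})$. Sufficiency follows from Theorem 4.1 and the continuity of the normal limit.

*Failure for $\delta\ge2/p$.* Generate the sample in time order, ignoring at first the $p$ contexts that wrap around. Let $p_t$ be the conditional probability, given the past, that $X_t$ brings $Y_{t+1}$ within $b$ of an earlier context. Then $p_t$ is at most $Cb$ times the number of earlier contexts matching the other $p-1$ coordinates.

Let $\tilde P$ be the law obtained by conditioning each step on avoiding a match whenever $p_t\le1/2$. Its one-step densities are at most $2/c_0$. Hence
$$\tilde E\sum_tp_t\le CT^2b^p=O(1).$$
For contexts that do not wrap around, the proof of (G1) needs only this upper bound on one-step densities. It shows that $\max_tp_t\le CK(b+Tb^p)=o(1)$ with $\tilde P$-probability tending to one. Therefore
$$P(\text{no match})\ge\tilde E\Big[\prod_t(1-p_t)\,1\{\max_tp_t\le1/2\}\Big]\ge c .$$

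The wrapping contexts have a match with probability $O(Tb^p)=o(1)$. So, with probability bounded away from zero, no two contexts are within $b$ of each other. Every pseudo-series is then a rotation of the data, and $\mathcal L_T^*$ is supported within $O(T^{-1/2})$ of zero. This excludes consistency.

*Failure without the Markov assumption for $\delta\le1/p$.* Let $s_1(x)=(-1)^{\lfloor2x\rfloor}$ and $s_2(x)=(-1)^{\lfloor4x\rfloor}$. Consider the stationary process with
$$f(x\mid u)=1+\tfrac12s_1(x)s_1(u_{p+1}).$$
It satisfies (A1). Take $m=p+2$ and
$$g(x_1,\dots,x_m)=s_2(x_m)\,1\{s_1(x_m)=s_1(x_1)\}.$$
Since $s_2$ has integral zero over each half of $[0,1]$, we have $\theta=0$ and $h\equiv0$. Also $\sigma^2=3/4$ and
$$\psi_t=\tfrac34-\tfrac12\,1\{s_1(X^*_{t-p-1})\ne s_1(X_{I_t-p-1})\}.$$

Here $\ell$ is bounded, so $\varrho=O(T^{-c})$. By (A.15) and the second part of Lemma A.7, $\varsigma^2$ is within $o_P(1)$ of a mixture of averages of $E\psi_t$ over $n_1$ consecutive times. We show that the indicator in $\psi_s$ equals one for some $s\in(t,t+p]$ with probability at least $c$, uniformly in $1\le t\le n-p$.

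Apply Lemma A.4 at time $t$ with $V=[I_t,I_t+p-1]$. With probability at least $1/2$, the $b$-neighborhoods of the contexts not meeting $V$ cover a volume at least $c$. For $\delta<1/p$ this follows from (G5). For $\delta=1/p$ it follows from the Cauchy–Schwarz argument of Step 3, since there are at most $CT$ close pairs with probability at least $1/2$.

By Lemmas A.4 and A.1(b), the context $Y_{I_t+p}$ is therefore within $b$ of another context with probability at least $c$. If the walker has not jumped in $(t,t+p)$, then $Y^*_{t+p}=Y_{I_t+p}$. By (B1), a jump thus occurs in $(t,t+p]$ with probability at least $c$.

A jump at time $s$ to a used track $\alpha$ requires $|X_{\alpha+s-1}-X^*_{s-1}|\le b$. After a clean history, Lemma A.4 bounds the probability of such a jump by $CM^2b=o(1)$. Histories that are not clean have probability $o(1)$. So an opening occurs in $(t,t+p]$ with probability at least $c$.

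At an opening at time $s$, the site $I_s-p-1$ is unread. By Lemmas A.4 and A.1(b), the value of $s_1$ there differs from $s_1(X^*_{s-p-1})$ with conditional probability at least $c$.

It follows that $1/5\le\varsigma^2\le3/4-c$ with probability tending to one. By (A.14), the bootstrap law is asymptotically normal with variance $\varsigma^2$, whereas $\mathcal L_T$ converges to $N(0,3/4)$. $\square$

## References

Bertail, P., Clémençon, S., 2006. Regenerative block bootstrap for Markov chains. *Bernoulli* 12, 689–712.

Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 672–688.

Bordenave, C., Caputo, P., Salez, J., 2018. Random walk on sparse random digraphs. *Probab. Theory Related Fields* 170, 933–960.

Bressaud, X., Fernández, R., Galves, A., 1999. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4, paper 3.

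Carlstein, E., Do, K.-A., Hall, P., Hesterberg, T., Künsch, H.R., 1998. Matched-block bootstrap for dependent data. *Bernoulli* 4, 305–328.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Gordin, M.I., 1969. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Horowitz, J.L., 2003. Bootstrap methods for Markov processes. *Econometrica* 71, 1049–1082.

Kreiss, J.-P., Paparoditis, E., Politis, D.N., 2011. On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.* 39, 2103–2130.

Künsch, H.R., 1989. The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17, 1217–1241.

Lahiri, S.N., 1999. Theoretical comparisons of block bootstrap methods. *Ann. Statist.* 27, 386–404.

Lall, U., Sharma, A., 1996. A nearest neighbor bootstrap for resampling hydrologic time series. *Water Resources Res.* 32, 679–693.

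Levina, E., Bickel, P.J., 2006. Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.* 34, 1751–1773.

Nordman, D.J., 2009. A note on the stationary bootstrap's variance. *Ann. Statist.* 37, 359–370.

Paparoditis, E., Politis, D.N., 2001a. A Markovian local resampling scheme for nonparametric estimators in time series analysis. *Econometric Theory* 17, 540–566.

Paparoditis, E., Politis, D.N., 2001b. Tapered block bootstrap. *Biometrika* 88, 1105–1119.

Paparoditis, E., Politis, D.N., 2002. The local bootstrap for Markov processes. *J. Statist. Plann. Inference* 108, 301–328.

Politis, D.N., Romano, J.P., 1992. A circular block-resampling procedure for stationary data. In: LePage, R., Billard, L. (Eds.), *Exploring the Limits of Bootstrap*. Wiley, New York, pp. 263–270.

Politis, D.N., Romano, J.P., 1994. The stationary bootstrap. *J. Amer. Statist. Assoc.* 89, 1303–1313.

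Rajarshi, M.B., 1990. Bootstrap in Markov-sequences based on estimates of transition density. *Ann. Inst. Statist. Math.* 42, 253–268.
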